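\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,times,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}

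\title{Two Slices Suffice: A Spectral Gap Between Modes Is the Computational Condition Number of Tensor Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor robust principal component analysis (TRPCA) rests on the belief that the modes of a tensor, used together, can correct errors that defeat matrix methods. We show that such an advantage already appears with two frontal slices, and we identify its source. It is a spectral gap $\gamma$ between the row mode and the column mode, which vanishes for every matrix of rank at least two. We give a deterministic polynomial-time algorithm that recovers every tensor with a constant gap and sufficiently spread row and column spaces, when an adversary corrupts a constant fraction of each row and column of each slice. Whole tubes may be destroyed, and the rank may be proportional to the dimension. Under dense noise of norm $\nu$, the error is $O(\nu/\sqrt\gamma)$. We prove that two Gaussian slices have a constant gap, even after an arbitrary shift of comparable size. Under the planted sparse vector conjecture, both features are optimal: one slice is intractable, and no polynomial-time algorithm improves the factor $1/\sqrt\gamma$, although exhaustive search achieves error $O(\nu)$.
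\end{abstract}

\section{Introduction}

Color images, videos and multilayer networks are stacks of matrices that share their row and column structure. The Tucker decomposition models this by one low-dimensional subspace for each mode. Tensor Robust Principal Component Analysis (TRPCA) asks to recover such a tensor after some of its entries have been overwritten, and so extends Robust Principal Component Analysis (RPCA) of matrices \cite{CLMW,CSPW}.

The standard model penalizes the trace norms of all the unfoldings \cite{GQ,HMGW}. Jiang and Ng \cite{JN} made it scalable by keeping a small active subspace \cite{LY} in each mode and forcing the modes to agree. In their experiments, this is usually more accurate than treating the unfoldings separately. It is natural to ask what agreement between modes can provably achieve, and which property of the data makes it useful.

The existing theory does not answer these questions. For errors in adversarial positions, the known polynomial-time guarantees tolerate a fraction of order at most $1/r$ at rank $r$, for matrices and tensors alike. Moreover, a damaged pixel is usually damaged in every channel, and there may be only two or three channels. The third mode then supplies no clean copy of a lost entry, and seems to be of no help.

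In this paper, we show that it changes the complexity of the problem. Let $U$ be a random $I\times r$ matrix with orthonormal columns, and let $G$ be an $r\times r$ Gaussian matrix. An adversary corrupts a small constant fraction of each row and column of
\begin{equation}\label{pair}
X_1=UU^T \qquad\text{and}\qquad X_2=UGU^T/\sqrt r .
\end{equation}
For $\sqrt I\ll r\ll I$, recovering $X_1$ from its own corrupted copy would refute the planted sparse vector conjecture. Given the corrupted copies of both matrices, we recover both in polynomial time, even when $r$ is a small constant times $I$. Our contributions are as follows.
\begin{itemize}
\item We define a spectral gap $\gamma$ between two modes, and give an algorithm, Coupled Active Subspace Filtering (CASF), that exploits it. The guarantee is deterministic and does not involve the smallest singular value of any unfolding (Theorem~\ref{main}).
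\item For a constant gap, an iteration costs a constant number of rank-$O(r)$ passes over the data, plus a semidefinite program whose size depends only on $r$.
\item We prove that two random slices suffice for a constant gap, and that randomly perturbed cores have one too (Theorem~\ref{gap}).
\item We prove matching lower bounds, conditional on the planted sparse vector conjecture (Theorem~\ref{hard}). On the class that we study, the best noise amplification in polynomial time is $\Theta(1/\sqrt\gamma)$, while it is $O(1)$ without a time limit.
\end{itemize}

Section~2 fixes the notation and reviews earlier work. Section~3 describes the method and Section~4 analyzes it. Section~5 treats the usual synthetic model and the trace norm models, and Section~6 concludes. The proofs are in the appendices.

\section{Notations and Preliminaries}

We use calligraphic letters for tensors and capital letters for matrices. The norm $\|\cdot\|$ is the Frobenius or Euclidean norm. The operator, trace and entrywise $\ell_1$ norms are $\|\cdot\|_{\op}$, $\|\cdot\|_*$ and $\|\cdot\|_1$. For an orthogonal projector $P$, we put $P^\perp=\Id-P$.

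\subsection{Tensor Basics}

We view $\X\in\R^{I_1\times\cdots\times I_N}$ as a list of $J=I_3\cdots I_N$ frontal slices $X_1,\dots,X_J\in\R^{I_1\times I_2}$. Its first two unfoldings are $\X_{(1)}=[X_1,\dots,X_J]$ and $\X_{(2)}=[X_1^T,\dots,X_J^T]$. We call their ranges the \emph{column space} and the \emph{row space} of $\X$. The tensors $A\X$ and $\X B$ have slices $AX_j$ and $X_jB$. For a set $S$ of entries, $\X_S$ agrees with $\X$ on $S$ and vanishes elsewhere.

A set of entries is \emph{$\alpha$-sparse} if it contains at most a fraction $\alpha$ of each row and each column of each frontal slice. A tensor is $\alpha$-sparse if its support is. Nothing is required along the other modes, so the same positions may be corrupted in all slices. We observe
\begin{equation}\label{model}
\T=\X+\E+\Z,\qquad \E\text{ is $\alpha$-sparse},\qquad \|\Z\|\le\nu .
\end{equation}
Both $\E$ and $\Z$ may depend on $\X$ in any way.

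\subsection{Spread Subspaces and the Gap Between Modes}\label{defs}

A subspace of $\R^I$ is \emph{$(\beta,\eta)$-spread} if $\|u_S\|\le\eta\|u\|$ for every vector $u$ in it and every set $S$ of at most $\beta I$ coordinates; compare \cite{GLR}. Equivalently, its projector $P$ satisfies $\|Pf\|\le\eta\|f\|$ whenever $f$ has at most $\beta I$ nonzero entries. Random subspaces of small linear dimension are spread (Lemma~\ref{spread}).

\begin{definition}
A tensor $\X\ne0$ has \emph{gap} $\gamma\in(0,1]$ if, for all symmetric matrices $A$ and $B$,
\begin{equation}\label{gapdef}
\|A\X-\X B\|^2\ \ge\ \gamma\,\min_{t\in\R}\big(\|A\X-t\X\|^2+\|\X B-t\X\|^2\big).
\end{equation}
\end{definition}
In words, a stretching of one mode cannot be imitated by a stretching of the other, unless both merely rescale $\X$. A matrix of rank at least two has no gap: take $A=uu^T$ and $B=vv^T$ for a pair $(u,v)$ of singular vectors.

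A Tucker tensor inherits the gap of its core. Indeed, isometries in modes $3,\dots,N$ change neither side of (\ref{gapdef}). If $\X=U\cC V^T$ with $U^TU=\Id$ and $V^TV=\Id$, then the left side and the minimum in (\ref{gapdef}) exceed their values at $(\cC,U^TAU,V^TBV)$ by the same amount, namely $\|(\Id-UU^T)A\X\|^2+\|\X B(\Id-VV^T)\|^2$.

\subsection{Related work}

The convex model for TRPCA is
\begin{equation}\label{snn}
\min_{\Y}\ \sum_{n=1}^N\lambda_n\|\Y_{(n)}\|_*+\|\T-\Y\|_1 .
\end{equation}
Parallel Active Subspace Decomposition (PASD) \cite{JN} factors the $n$th unfolding through $R_n$ orthonormal columns. Its analysis concerns convergence and objective values. Recovery theorems that allow a constant fraction of errors, for matrices \cite{CLMW} and for tensors \cite{HMGW,Lu}, assume that the errors have random positions.

For adversarial positions, matrix methods tolerate $\alpha=O(1/(\mu r))$, where $\mu$ is the incoherence \cite{HKZ,Net}. Dong, Tong, Ma and Chi \cite{DTMC} tolerate a fraction $O(1/(\mu^2\kappa r_1r_2r_3))$ of every fiber in all three modes, where $\kappa$ is a condition number. Cai, Li and Xia \cite{CLX} bound the fraction in each slice, and their bound also decays polynomially with the rank. We know of no published polynomial-time guarantee for low Tucker rank in which the adversarial fraction stays constant as the rank grows. Our hypotheses are stronger than incoherence, as they must be: an incoherent block-diagonal tensor can itself be $(1/r)$-sparse.

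Several of our ingredients have precedents. The gap is a variant, for symmetric matrices, of quantum maximal correlation \cite{Bei} and of the gap of a quantum expander \cite{Has}. Its description by graphs in all orthonormal bases is in the spirit of \cite{LQWWZ}. Approximately commuting matrices were used for simultaneous block diagonalization in \cite{MM}. Thresholding by row and column quantiles comes from \cite{YPCC}. Removing a suspicious component while a potential decreases is the filtering idea of robust statistics \cite{DKKLMS}, and our relaxation resembles the one for the noncommutative Grothendieck inequality \cite{NRV}. The new step is to use the gap to locate errors that an estimate has already absorbed.

\section{Our Method}

We maintain an estimate $\Y$ and a number $\varepsilon\ge\|\Y-\X\|$. Throughout, $\D=\Y-\X$, and $P$ and $Q$ are the projectors onto the column and row spaces of $\X$. The inputs are $\T$, the parameters $\gamma$, $\beta$, $\nu$, and an upper bound $R$ on the ranks of $P$ and $Q$. We put
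\begin{equation}\label{eta}
\eta=\sqrt\gamma/200,\qquad \ell=R+\lceil R/\eta^2\rceil .
\end{equation}

\subsection{Coupled Active Subspace Filtering}

Given a tensor $\W$ and a row or column $L$ of one of its slices, let $q_L$ be the $(\lfloor\beta|L|\rfloor+1)$th largest modulus of an entry in $L$. The tensor $\clip(\W)$ truncates each entry to $[-\tau,\tau]$, where $\tau$ is the larger of the values $q_L$ for its row and its column.

If $\clip(\T-\Y)$ is large, then adding it to $\Y$ reduces the error. The difficult case is when it is small. Then $\D$ is nearly sparse, and $\Y$ may have absorbed $\E$ completely. If $\E$ also has low rank, then the singular values of $\Y$ need not reveal it. However, a nearly sparse $\D$ is nearly orthogonal to both spread subspaces, so
\[
P^\perp\Y\approx\D\approx\Y Q^\perp .
\]
The two modes thus agree on a small piece of $\Y$. By (\ref{gapdef}), they cannot agree on a small piece of $\X$. We can therefore remove a small piece on which they agree, without checking that it is sparse.

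To keep the search small, we use active subspaces. Given a matrix $M$, the deterministic Frequent Directions algorithm \cite{GLPW} uses $O(\ell)$ operations per entry and returns a matrix $F$ with at most $2\ell$ columns such that
\[
0\preceq MM^T-FF^T\preceq \frac{\|M-M_R\|^2}{\ell-R}\,\Id ,
\]
where $M_R$ is a best rank-$R$ approximation. For $n=1,2$, apply it to $M=\Y_{(n)}$ and let $\Pi_n$ be the projector onto the range of $F$. Since $\|M-M_R\|\le\varepsilon$, we have
\begin{equation}\label{active}
\|\Pi_n^\perp\Y_{(n)}\|_{\op}\le\eta\varepsilon/\sqrt R .
\end{equation}
Let $\mathbb S_n$ be the space of matrices $\Pi_nA\Pi_n+a\Pi_n^\perp$ with $A$ symmetric and $a\in\R$. Over finite families of pairs $(A_s,B_s)\in\mathbb S_1\times\mathbb S_2$, consider
\begin{align}
\max\quad&\textstyle\sum_s\ip{A_s\Y}{\Y B_s}\label{sdp}\\
\text{s.t.}\quad&\textstyle\sum_sA_s\otimes B_s\succeq0,\qquad \sum_sA_s^2\preceq\Id,\qquad\sum_sB_s^2\preceq\Id,\label{c1}\\
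&\textstyle\sum_s\|A_s\Y-\Y B_s\|^2\le(16\eta\varepsilon)^2,\label{c2}\\
&\textstyle\sum_s\|A_s\Y\|^2\le4\varepsilon^2,\qquad\sum_s\|\Y B_s\|^2\le4\varepsilon^2,\label{c3}\\
&\textstyle\sum_s\ip{\Y}{A_s\Y}^2\le36\varepsilon^4,\qquad\sum_s\ip{\Y}{\Y B_s}^2\le36\varepsilon^4.\label{c4}
\end{align}
Constraint (\ref{c2}) makes the modes agree, (\ref{c3}) keeps the piece small, and (\ref{c4}) prevents it from being a multiple of $\Y$. A feasible family defines the \emph{filter}
\[
\K(\F)=\textstyle\sum_sA_s\F B_s ,
\]
and its objective value is $\ip{\Y}{\K(\Y)}$.

\subsection{CASF Algorithm}

Algorithm~\ref{alg} combines the two steps. An iteration either adds the clipped residual, or applies a filter, or finds that the error is already well below $\varepsilon$.

\begin{algorithm}[ht]
\caption{CASF}\label{alg}
\textbf{Input:} $\T$, $R$, $\gamma$, $\beta$, $\nu$.\\
\textbf{Initialize:} $\Y=\clip(\T)$ and $\varepsilon=2\eta\|\Y\|+2\nu$.
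\begin{algorithmic}[1]
\WHILE{$\varepsilon>16\nu/\eta$}
\STATE Compute $\cH=\clip(\T-\Y)$.
\IF{$\|\cH\|\ge\eta\varepsilon$}
\STATE Replace $\Y$ by $\Y+\cH$.
\ELSE
\STATE Compute $\Pi_1,\Pi_2$ and a feasible filter $\K$ whose value is within $\varepsilon^2/4$ of the optimum of (\ref{sdp}).
\STATE If $\ip{\Y}{\K(\Y)}\ge\varepsilon^2/4$, replace $\Y$ by $\Y-\frac12\K(\Y)$.
\ENDIF
\STATE Replace $\varepsilon$ by $(1-\eta^2/2)^{1/2}\varepsilon$.
\ENDWHILE
\end{algorithmic}
\textbf{Output:} $\Y$.
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Complexity Analysis}

We count real arithmetic operations, with the usual cost for small singular value decompositions. Let $z_s$ list the $O(\ell^2)$ coordinates of $(A_s,B_s)$. The objective and the constraints are linear in the positive semidefinite matrix $\sum_sz_sz_s^T$. The matrix inequalities (\ref{c1}) split along the ranges of $\Pi_n$ and $\Pi_n^\perp$ into copies of a constant number of blocks of order $O(\ell^2)$. Thus (\ref{sdp}) is a semidefinite program of size $\mathrm{poly}(\ell)$.

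By (\ref{c1}), its feasible set lies in a ball of radius $O(\ell)$. Let $z_0$ represent the pair $(\Id,\Id)$, and take $t=(\eta\varepsilon/(\varepsilon+\|\Y\|))^4/\mathrm{poly}(\ell)$. The point $t(z_0z_0^T+\Id)$ gives $\K=t\,\Id$ and satisfies every constraint with slack, so the feasible set contains a ball of radius $t/\mathrm{poly}(\ell)$. The ellipsoid method \cite{GLS} therefore finds the required filter in $\mathrm{poly}(\ell,\log(2+\|\Y\|/\varepsilon))$ operations.

The data of the program are determined by the core $\Pi_1\Y\Pi_2$, two Gram matrices of order at most $2\ell$ coming from $\Pi_1\Y\Pi_2^\perp$ and $\Pi_1^\perp\Y\Pi_2$, and the number $\|\Pi_1^\perp\Y\Pi_2^\perp\|$. The filter acts separately on these four blocks, and clipping takes linear time. One iteration hence costs
\[
O(\ell I_1\cdots I_N)+J\cdot\mathrm{poly}\big(\ell,\log(2+\|\Y\|/\varepsilon)\big),\qquad \ell=O(R/\gamma).
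\]
For constant $\gamma$ and $N$, the first term has the order of one iteration of PASD.

\subsection{Convergence Analysis}

Our main result needs no randomness.

\begin{theorem}\label{main}
Let $\gamma\in(0,1]$, $\beta\in(0,1/2)$, $\eta=\sqrt\gamma/200$ and $\alpha\le\beta\eta^2/512$. Suppose that $\X$ has gap $\gamma$, and that its column and row spaces are $(2\beta,\eta)$-spread and have dimension at most $R$. Then the following holds for every $\T$ of the form (\ref{model}).
\begin{description}
\item[(I)] If $\nu=0$, the $k$th iterate of Algorithm~\ref{alg} satisfies $\|\Y^k-\X\|\le e^{-k\eta^2/4}\|\X\|$.
\item[(II)] If $\nu>0$, Algorithm~\ref{alg} stops within $1+4\eta^{-2}\log(1+\|\X\|/\nu)$ iterations, and its output satisfies
\[
\|\Y-\X\|\le3200\,\nu/\sqrt\gamma .
\]
\end{description}
\end{theorem}

The proof rests on three lemmas. In all of them we assume the hypotheses of the theorem and
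\begin{equation}\label{inv}
\|\D\|\le\varepsilon,\qquad 16\nu/\eta<\varepsilon\le3\eta\|\X\| ,
\end{equation}
and we write $\cH=\clip(\T-\Y)$.

\begin{lemma}\label{lclip}
If $\|\cH\|\ge\eta\varepsilon$, then $\|\D+\cH\|^2\le(1-\eta^2/2)\varepsilon^2$. Otherwise,
\begin{equation}\label{stall}
\|P\D\|\le3\eta\varepsilon,\qquad\|\D Q\|\le3\eta\varepsilon .
\end{equation}
\end{lemma}

\begin{lemma}\label{lexist}
If (\ref{stall}) holds, the optimum of (\ref{sdp}) is at least $\|\D\|^2-\varepsilon^2/10$.
\end{lemma}

\begin{lemma}\label{lsafe}
If (\ref{stall}) holds, every feasible filter satisfies $\ip{\X}{\K(\X)}\le\varepsilon^2/16$.
\end{lemma}

So some filter detects the error, and no filter removes much of the signal. The lemmas are proved in Appendix~A and the theorem in Appendix~B.

\subsection{Gap Analysis}

One slice of rank at least two never has a gap. The next theorem shows that two slices typically do.

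\begin{theorem}\label{gap}
There is an absolute constant $\gamma_0\in(0,1]$ such that each of the following holds with probability at least $1-3e^{-r/2}$.
\begin{description}
\item[(I)] Let $r=\max(r_1,r_2)$ and $J\ge2\max(r_1/r_2,r_2/r_1)$. Let $\cC^0\in\R^{r_1\times r_2\times J}$ be any fixed tensor with $\|\cC^0_{(1)}\|_{\op}\le M\sqrt{r_2J}$ and $\|\cC^0_{(2)}\|_{\op}\le M\sqrt{r_1J}$. If $\cG$ has independent standard Gaussian entries, then $\cC^0+\cG$ has gap $\gamma_0(1+M)^{-8}$.
\item[(II)] If $G$ is a standard Gaussian $r\times r$ matrix, the tensor with the two slices $\sqrt r\,\Id$ and $G$ has gap $\gamma_0$.
\end{description}
\end{theorem}

The reason is a dimension count. Splitting an $r\times r$ slice along a pair of $a$-dimensional subspaces imposes $2a(r-a)$ equations on $2a(r-a)$ unknowns. A second slice doubles the number of equations and adds no unknowns. Appendix~C makes this quantitative. It also proves the following standard fact.

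\begin{lemma}\label{spread}
Let $\eta\in(0,1]$, $r\le\eta^2I/64$ and $\beta\in(0,1/2)$, and suppose that
\begin{equation}\label{beta}
2\beta\log(e/(2\beta))\le\eta^2/256 .
\end{equation}
A uniformly random $r$-dimensional subspace of $\R^I$ is $(2\beta,\eta)$-spread with probability at least $1-2e^{-\eta^2I/256}$.
\end{lemma}

\subsection{Optimality Analysis}

Without a limit on computation, the gap plays no role.

\begin{proposition}\label{info}
Let $\alpha\le\beta$ and $\eta\le1/10$. If $\X$ and $\X'$ have $(2\beta,\eta)$-spread column and row spaces and both satisfy (\ref{model}) with the same $\T$, then $\|\X-\X'\|\le5\nu$.
\end{proposition}

For efficient algorithms we use the \emph{planted sparse vector problem} $\mathrm{PSV}(I,r,\rho)$. A vector $v\in\R^I$ has independent entries, each standard Gaussian with probability $\rho$ and zero otherwise. We receive an orthonormal basis of the span of $v$ and $r$ independent standard Gaussian vectors, and must find $\pm v/\|v\|$ with probability $1-o(1)$. Mao and Wein \cite{MW} conjecture that even consistent estimation is impossible in polynomial time when $r\rho\gg\sqrt I$, and prove a low-degree lower bound in support. We need only one case, such as constant $\rho$ and $r=\lceil I^{2/3}\rceil$. The conjecture is unproved, and the following theorem is a reduction from this problem.

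\begin{theorem}\label{hard}
Fix $\gamma\in(0,\gamma_0]$, $\eta=\sqrt\gamma/200$, a number $\beta$ as in Lemma~\ref{spread}, and $0<\alpha\le\beta\eta^2/512$. Let $r\to\infty$ with $r=o(I)$. Then $\mathrm{PSV}(I,r,\alpha/2)$ can be solved in polynomial time if there is a polynomial-time algorithm with either of the following properties.
\begin{description}
\item[(I)] With probability $1-o(1)$ over a uniformly random rank-$r$ projector $P$ on $\R^I$, it recovers $P$ within error $1/4$ from $P+E$ for every $\alpha$-sparse matrix $E$.
\item[(II)] On all $I\times I\times2$ instances that satisfy the hypotheses of Theorem~\ref{main} with $R=r$, its error is at most $\frac18\sqrt{\gamma_0}\cdot\nu/\sqrt\gamma$.
\end{description}
The algorithm may be randomized, with failure probability $o(1)$.
\end{theorem}

Under the conjecture, the error bound of Theorem~\ref{main} is thus optimal up to an absolute constant for every fixed $\gamma\le\gamma_0$. This is the sense in which $1/\sqrt\gamma$ is a computational condition number. The proofs are in Appendix~D.

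\section{Consequences and Discussions}

\subsection{Synthetic Tensor Recovery}

The usual synthetic model for TRPCA, used in \cite{JN}, has a Gaussian core and Haar-distributed factors. Theorems~\ref{main} and~\ref{gap}, Lemma~\ref{spread} and the last paragraph of Section~\ref{defs} immediately give the following.

\begin{corollary}\label{cor}
For every $M\ge0$ there are $\alpha,\delta>0$ with the following property. Let $\X=\cC\times_1U_1\cdots\times_NU_N$, where the $U_n$ have orthonormal columns. Suppose that $U_1$ and $U_2$ are Haar distributed, with $r_n\le\delta I_n$ for $n=1,2$, and that $\cC$ is a core from Theorem~\ref{gap} with $r_3\cdots r_N$ slices. With probability at least
\[
1-3e^{-\max(r_1,r_2)/2}-4e^{-\delta\min(I_1,I_2)},
\]
CASF converges linearly to $\X$ from $\X+\E$, simultaneously for all $\alpha$-sparse $\E$. The rate and the parameters $\gamma,\beta$ depend only on $M$.
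\end{corollary}

In particular, the corollary covers the pair (\ref{pair}), and Gaussian cores of size $r\times r\times r_3$ for every $r_3\ge2$, with absolute constants $\alpha$ and $\delta$.

\subsection{Comparison with Trace Norm Models}

No choice of weights gives (\ref{snn}) such a guarantee.

\begin{proposition}\label{fail}
Let $\X\in\R^{I\times I\times2}$ have linearly independent slices. Suppose that $\X_{(1)}$ and $\X_{(2)}$ have rank $r$ and operator norm at most $b\|\X\|/\sqrt r$. If, for some fixed weights $\lambda_n\ge0$, the tensor $\X$ solves (\ref{snn}) for every $\T=\X+\E$ with $\E$ $\alpha$-sparse, then
\[
\lfloor\alpha I\rfloor\le\sqrt2\,bI/\sqrt r .
\]
The same holds for the PASD model with $R_1,R_2\ge r+1$ and $R_3=2$.
\end{proposition}

The proof is in Appendix~E. For the random two-slice tensors above, $b=O(1)$ with high probability. These models therefore tolerate only $\alpha=O(1/\sqrt r)$, however accurately they are solved.

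\section{Conclusions}

Agreement between two modes can expose errors that appear to be computationally invisible in a single matrix. A spectral gap measures this effect, two random slices already produce it, and small active subspaces suffice to use it.

The results have limits. Our constants are far from practical, and we report no experiments. The lower bounds in Theorem~\ref{hard} are conditional. We do not claim that the admissible rank and error fraction depend optimally on $\gamma$. Finally, a core that nearly splits into blocks, such as a diagonal core, has little or no gap, and it remains open which such cores can be recovered efficiently.

\begin{thebibliography}{99}\small
\bibitem{Bei} S. Beigi. A new quantum data processing inequality. \emph{J. Math. Phys.}, 54, 2013.
\bibitem{CLX} J.-F. Cai, J. Li, and D. Xia. Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895.
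\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? \emph{J. ACM}, 58, 2011.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DKKLMS} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
\bibitem{DTMC} H. Dong, T. Tong, C. Ma, and Y. Chi. Fast and provable tensor robust principal component analysis via scaled gradient descent. arXiv:2206.09109.
\bibitem{GLPW} M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45, 2016.
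\bibitem{GQ} D. Goldfarb and Z. Qin. Robust low-rank tensor recovery: models and algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GLR} V. Guruswami, J. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.
\bibitem{Has} M. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A}, 76, 2007.
\bibitem{HKZ} D. Hsu, S. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{HMGW} B. Huang, C. Mu, D. Goldfarb, and J. Wright. Provable models for robust low-rank tensor completion. \emph{Pacific J. Optim.}, 11, 2015.
\bibitem{JN} J. Q. Jiang and M. K. Ng. Parallel active subspace decomposition for scalable and efficient tensor robust principal component analysis. arXiv:1712.09999.
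\bibitem{LQWWZ} Y. Li, Y. Qiao, A. Wigderson, Y. Wigderson, and C. Zhang. On linear-algebraic notions of expansion. arXiv preprint, 2022.
\bibitem{LY} G. Liu and S. Yan. Active subspace: toward scalable low-rank learning. \emph{Neural Comput.}, 24, 2012.
\bibitem{Lu} C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan. Tensor robust principal component analysis with a new tensor nuclear norm. arXiv:1804.03728.
\bibitem{MM} T. Maehara and K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.
\bibitem{MW} C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{NRV} A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. In \emph{STOC}, 2013.
\bibitem{Net} P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In \emph{NIPS}, 2014.
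\bibitem{QSW} Q. Qu, J. Sun, and J. Wright. Finding a sparse vector in a subspace: linear sparsity using alternating directions. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82, 1989.
\bibitem{Sza} S. Szarek. Metric entropy of homogeneous spaces. \emph{Banach Center Publ.}, 43, 1998.
\bibitem{YPCC} X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. In \emph{NIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lclip}, \ref{lexist} and \ref{lsafe}}

Write $\xi=\eta\varepsilon$ and $\kappa=\eta/16$, and let $\Omega$ be the support of $\E$. We first record two facts about $\cH=\clip(\W)$, for an arbitrary tensor $\W$.

An entry changed by clipping exceeds $q_L$ in modulus, both for its row and for its column. The set $S$ of changed entries is therefore $\beta$-sparse, and $S\cup\Omega$ is $2\beta$-sparse.

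Next, more than $\beta|L|$ entries of $\cH$ in a row or column $L$ have modulus at least $q_L$. Every entry lies in exactly two such lines, so
\begin{equation}\label{leak}
\|\cH_\Omega\|^2\le\sum_L\alpha|L|q_L^2\le\frac{2\alpha}{\beta}\|\cH\|^2\le\kappa^2\|\cH\|^2 .
\end{equation}

\begin{proof}\textbf{of Lemma \ref{lclip}.}
Let $\W=\T-\Y$. Outside $\Omega$ we have $\D=\Z-\W$, and every entry satisfies $\W_i\cH_i\ge\cH_i^2$. By (\ref{leak}),
\[
\ip{\D}{\cH}\le\nu\|\cH\|-(1-\kappa^2)\|\cH\|^2+\kappa\varepsilon\|\cH\| .
\]
By (\ref{inv}), $\nu+\kappa\varepsilon\le\xi/8$. If $\|\cH\|\ge\xi$, it follows that
\[
\|\D+\cH\|^2\le\varepsilon^2-\big(1-2\kappa^2-\tfrac14\big)\|\cH\|^2\le\varepsilon^2-\xi^2/2 .
\]

Now suppose that $\|\cH\|<\xi$. Outside $S\cup\Omega$ we have $\D=\Z-\cH$, so this part of $\D$ has norm at most $2\xi$. Every column of every slice of $\D_{S\cup\Omega}$ has at most $2\beta I_1$ nonzero entries, so $\|P\D_{S\cup\Omega}\|\le\eta\|\D\|\le\xi$. Hence $\|P\D\|\le3\xi$. The same argument for rows bounds $\|\D Q\|$.
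\end{proof}

\begin{proof}\textbf{of Lemma \ref{lexist}.}
We use the single pair $A=\Id-\Pi_1P\Pi_1\in\mathbb S_1$ and $B=\Id-\Pi_2Q\Pi_2\in\mathbb S_2$. Both matrices lie between $0$ and $\Id$, so (\ref{c1}) holds.

Let $\Theta$ be the projector onto the span of the rows of the matrix $\X_{(1)}$. It has rank at most $R$. Since $\X=\X Q$, we have $\D_{(1)}\Theta=(\D Q)_{(1)}\Theta$. By (\ref{active}) and (\ref{stall}),
\[
\|\Pi_1^\perp\X\|=\|\Pi_1^\perp(\Y_{(1)}-\D_{(1)})\Theta\|\le\xi+3\xi=4\xi .
\]
As $P$ has rank at most $R$, (\ref{active}) also gives $\|P\Pi_1^\perp\Y\|\le\xi$. The identity
\[
A\Y-\D=\Pi_1^\perp\X-\Pi_1P\D+\Pi_1P\Pi_1^\perp\Y
\]
now shows that $\|A\Y-\D\|\le8\xi$. By symmetry, $\|\Y B-\D\|\le8\xi$. Since $\eta\le1/200$, this proves (\ref{c2}) and (\ref{c3}).

For (\ref{c4}), note that $\|\Pi_1^\perp\Y\|\le\varepsilon+4\xi$ and $\|P^\perp\Y\|\le\varepsilon$. Therefore
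\[
0\le\ip{\Y}{A\Y}=\|\Pi_1^\perp\Y\|^2+\|P^\perp\Pi_1\Y\|^2\le(\varepsilon+4\xi)^2+(2\varepsilon+4\xi)^2\le6\varepsilon^2,
\]
and likewise for $B$. The pair is thus feasible, and its value is
\[
\ip{A\Y}{\Y B}\ge\|\D\|^2-16\xi\varepsilon-64\xi^2\ge\|\D\|^2-\varepsilon^2/10 .
\]
\end{proof}

\begin{proof}\textbf{of Lemma \ref{lsafe}.}
Put $A_s'=PA_sP$ and $B_s'=QB_sQ$. Since $\X=P\X Q$,
\[
A_s'\X-\X B_s'=P(A_s\Y-\Y B_s)Q-PA_s(\D Q)+(P\D)B_sQ .
\]
Apply the triangle inequality in $\ell_2$ over $s$. By (\ref{c1}), (\ref{c2}) and (\ref{stall}),
\begin{equation}\label{agree}
\Big(\sum_s\|A_s'\X-\X B_s'\|^2\Big)^{1/2}\le16\xi+3\xi+3\xi=22\xi .
\end{equation}

Let $p_s=\ip{\X}{A_s'\X}$ and $q_s=\ip{\X}{\X B_s'}$. Then
\[
p_s=\ip{\X}{A_s\X}=\ip{\Y}{A_s\Y}-2\ip{\D}{A_s\Y}+\ip{\D}{A_s\D}.
\]
Bounding the three terms by (\ref{c4}), (\ref{c3}) and (\ref{c1}) gives $(\sum_sp_s^2)^{1/2}\le(6+4+1)\varepsilon^2$. The same bound holds for the $q_s$.

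For the pair $(A_s',B_s')$, the minimum in (\ref{gapdef}) equals
\[
\|A_s'\X\|^2+\|\X B_s'\|^2-\frac{(p_s+q_s)^2}{2\|\X\|^2}\ \ge\ 2\ip{A_s'\X}{\X B_s'}-\frac{p_s^2+q_s^2}{\|\X\|^2}.
\]
Moreover, $\ip{A_s'\X}{\X B_s'}=\ip{A_s\X}{\X B_s}$. Sum (\ref{gapdef}) over $s$, and use (\ref{agree}) and $\varepsilon\le3\eta\|\X\|$. We obtain
\[
2\ip{\X}{\K(\X)}\le\frac{484\xi^2}{\gamma}+\frac{242\varepsilon^4}{\|\X\|^2}\le(484+2178)\frac{\eta^2\varepsilon^2}{\gamma}=\frac{2662}{40000}\varepsilon^2\le\frac{\varepsilon^2}8 .
\]
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Initialization.} Let $\Y^0=\clip(\T)$, and let $S$ be the set of changed entries. Outside $S\cup\Omega$, the error $\Y^0-\X$ equals $\Z$. On $S\setminus\Omega$, the entry $\Y_i^0$ lies between $0$ and $\X_i+\Z_i$, so its error is at most $|\X_i|+|\Z_i|$. On $\Omega$, its error is at most $|\X_i|+|\Y^0_i|$. Spreadness gives $\|\X_{S\cup\Omega}\|\le\eta\|\X\|$, so by (\ref{leak}),
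\[
\|\Y^0-\X\|\le\eta\|\X\|+\nu+\kappa\|\Y^0\| .
\]
Substituting $\|\X\|\le\|\Y^0\|+\|\Y^0-\X\|$ yields $\|\Y^0-\X\|\le2\eta\|\Y^0\|+2\nu=\varepsilon_0$.

If the loop is entered, then $\nu<\eta\varepsilon_0/16$. Hence $\varepsilon_0\le2\eta(\|\X\|+\varepsilon_0)+\eta\varepsilon_0/8$, which gives $\varepsilon_0\le3\eta\|\X\|$. So (\ref{inv}) holds in the first iteration.

\emph{One iteration.} Assume (\ref{inv}). We claim that the new squared error is at most $(1-\eta^2/2)\varepsilon^2$. If $\|\cH\|\ge\eta\varepsilon$, this is Lemma~\ref{lclip}. Otherwise (\ref{stall}) holds. Let $y=\ip{\Y}{\K(\Y)}$.

If $y<\varepsilon^2/4$, the optimum of (\ref{sdp}) is below $\varepsilon^2/2$. Lemma~\ref{lexist} then gives $\|\D\|^2\le0.6\,\varepsilon^2$, and the claim holds with $\Y$ unchanged.

Suppose that $y\ge\varepsilon^2/4$. The operator $\K$ is self-adjoint, and it is positive semidefinite by (\ref{c1}). Also, by (\ref{c1}) and the Cauchy--Schwarz inequality,
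\[
\ip{\F}{\K(\F)}=\sum_s\ip{A_s\F}{\F B_s}\le\|\F\|^2\qquad\text{for all }\F .
\]
Thus $0\preceq\K\preceq\Id$ and $\|\K(\Y)\|^2\le y$. Lemma~\ref{lsafe} gives $\ip{\X}{\K(\X)}\le y/4$, so the Cauchy--Schwarz inequality for $\K$ gives $\ip{\X}{\K(\Y)}\le y/2$. Consequently,
\[
\|\D-\tfrac12\K(\Y)\|^2=\|\D\|^2-y+\ip{\X}{\K(\Y)}+\tfrac14\|\K(\Y)\|^2\le\varepsilon^2-\frac y4\le\frac{15}{16}\varepsilon^2 .
\]
This proves the claim.

\emph{Conclusion.} By induction, (\ref{inv}) holds in every iteration that is executed. If the loop is entered, then
\[
\|\Y^k-\X\|\le\varepsilon_k=(1-\eta^2/2)^{k/2}\varepsilon_0\le e^{-k\eta^2/4}\|\X\| .
\]
This gives (I) and the iteration bound in (II). On exit, the error is at most $\varepsilon\le16\nu/\eta=3200\nu/\sqrt\gamma$.
\end{proof}

\section{Proofs of Theorem \ref{gap} and Lemma \ref{spread}}

We use four standard facts.
\begin{description}
\item[(F1)] For an $m\times n$ standard Gaussian matrix, the largest singular value is at most $\sqrt m+\sqrt n+u$, and for $m\ge n$ the smallest is at least $\sqrt m-\sqrt n-u$. Each bound fails with probability at most $e^{-u^2/2}$ \cite{DS}.
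\item[(F2)] For $0<\rho\le1$, the rank-$a$ projectors on $\R^n$ have a $\rho$-net in operator norm with at most $(C_1/\rho)^{a(n-a)}$ elements, where $C_1\ge1$ is absolute \cite{Sza}.
\item[(F3)] A Gaussian vector in $\R^d$ with identity covariance and any mean has norm at most $t\sqrt d$ with probability at most $(et^2)^{d/2}$. This is the maximal density times the volume of the ball.
\item[(F4)] Consider a weighted graph in which every cut has weight at least $\phi$ times the smaller of the total degrees of its two sides. Cheeger's inequality \cite{SJ} states that, for every function $f$ on the vertices,
\[
\sum_{\{i,k\}}w_{ik}(f_i-f_k)^2\ge\frac{\phi^2}2\min_c\sum_i\deg(i)(f_i-c)^2 .
\]
\end{description}

\begin{proof}\textbf{of Theorem \ref{gap}.}
Let $\cC$ be the tensor in question. In case (II), put $r_1=r_2=r$, $J=2$ and $M=0$. Set $L=M+3$ and $t=1/(8e^7C_1L)$. By (F1), with probability at least $1-2e^{-r/2}$,
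\begin{equation}\label{ops}
\|\cC_{(1)}\|_{\op}\le L\sqrt{r_2J},\qquad\|\cC_{(2)}\|_{\op}\le L\sqrt{r_1J},
\end{equation}
and in case (II) also $\|G\|_{\op}\le3\sqrt r$.

Let $\Phi$ and $\Psi$ be projectors on $\R^{r_1}$ and $\R^{r_2}$, of ranks $a=xr_1$ and $b=yr_2$. Define
\[
m=a(r_2-b)+b(r_1-a)=r_1r_2\big[x(1-x)+y(1-y)+(x-y)^2\big].
\]
We have $x+y-2xy\ge(x+y)/2$ when $x+y\le1$. By symmetry under complements,
\begin{equation}\label{mlow}
m\ge\tfrac12r_1r_2\min(x+y,\,2-x-y).
\end{equation}
We will show that, outside a further event of probability $e^{-r}$, all such pairs satisfy
\begin{equation}\label{cut}
\|\Phi\cC-\cC\Psi\|^2\ge t^2Jm/130 .
\end{equation}

\emph{Case (I).} Fix ranks with $m>0$, and let $d=Jm$. By (\ref{mlow}) and the assumption on $J$, we have $d\ge r$. For fixed projectors,
\[
\Phi\cC-\cC\Psi=\Phi\cC\Psi^\perp-\Phi^\perp\cC\Psi
\]
is a Gaussian vector with identity covariance in a space of dimension $d$. On the other hand,
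\[
a(r_1-a)+b(r_2-b)\le\max(r_1/r_2,r_2/r_1)\,m\le d/2 .
\]
Take nets from (F2) with $\rho=t/(8L)$. By (F3), the probability that some pair in the nets has $\|\Phi\cC-\cC\Psi\|\le t\sqrt d$ is at most
\[
(8C_1L/t)^{d/2}(et^2)^{d/2}=e^{-3d}\le e^{-3r}.
\]
There are at most $(r+1)^2\le e^{2r}$ pairs of ranks, so the total probability is at most $e^{-r}$.

If $\Phi'$ is a net point within $\rho$ of $\Phi$, then $\Phi-\Phi'$ has rank at most $2\min(a,r_1-a)\le4r_1x(1-x)$. By (\ref{ops}), $\|(\Phi-\Phi')\cC\|\le2\rho L\sqrt d=t\sqrt d/4$. The same holds for $\Psi$. Hence every pair satisfies $\|\Phi\cC-\cC\Psi\|\ge t\sqrt d/2$, which implies (\ref{cut}).

\emph{Case (II).} Apply the same argument to $\Phi G-G\Phi$ for $0<a<r$. It has $d=2a(r-a)\ge r$ Gaussian coordinates, and we need only one net, whose exponent is $d/2$. So, outside an event of probability $e^{-r}$,
\[
\|\Phi G-G\Phi\|^2\ge t^2a(r-a)/2\qquad\text{for all projectors }\Phi .
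\]
Let $h^2=\|\Phi\cC-\cC\Psi\|^2=r\|\Phi-\Psi\|^2+\|\Phi G-G\Psi\|^2$. Since $\|G\|_{\op}\le3\sqrt r$, both $\|\Phi G-G\Phi\|$ and $\|\Psi G-G\Psi\|$ are at most $4h$. Also $h^2\ge r|a-b|\ge(a-b)^2$. Therefore
\[
m=a(r-a)+b(r-b)+(a-b)^2\le65h^2/t^2 ,
\]
which is (\ref{cut}).

\emph{From cuts to the gap.} Let $A$ and $B$ be symmetric, with orthonormal eigenvectors $e_i$ and $f_k$ and eigenvalues $a_i$ and $b_k$. Form the bipartite graph with weights $w_{ik}=\sum_j(e_i^TC_jf_k)^2$. A set of vertices corresponds to a pair of projectors $(\Phi,\Psi)$. Its cut has weight $\|\Phi\cC-\cC\Psi\|^2$, and by (\ref{ops}) its total degree is
\[
\|\Phi\cC\|^2+\|\cC\Psi\|^2\le L^2Jr_1r_2(x+y).
\]
By (\ref{mlow}), the smaller total degree of the two sides is at most $2L^2Jm$. So (F4) applies with $\phi=t^2/(260L^2)$. Finally,
\[
\|A\cC-\cC B\|^2=\sum_{i,k}w_{ik}(a_i-b_k)^2,\qquad\|A\cC-c\,\cC\|^2=\sum_i\deg(i)(a_i-c)^2,
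\]
and similarly for $B$. Thus $\cC$ has gap $\phi^2/2$, which is an absolute constant times $(M+3)^{-8}$.
\end{proof}

\begin{proof}\textbf{of Lemma \ref{spread}.}
Realize the subspace as the range of an $I\times r$ standard Gaussian matrix, and use (F1) with $u=\eta\sqrt I/8$. The smallest singular value is at least $\frac34\sqrt I$, and a fixed submatrix with $\lfloor2\beta I\rfloor$ rows has norm at most $\frac38\eta\sqrt I$. Each statement fails with probability at most $e^{-\eta^2I/128}$. By (\ref{beta}), there are at most $e^{\eta^2I/256}$ such submatrices. A union bound finishes the proof.
\end{proof}

\section{Proofs of Proposition \ref{info} and Theorem \ref{hard}}

\begin{proof}\textbf{of Proposition \ref{info}.}
Let $\F=\X-\X'$, and let $Q'$ project onto the row space of $\X'$. Then $P^\perp\F(\Id-Q')=0$, so $\|\F\|\le\|P\F\|+\|\F Q'\|$. Outside a $2\alpha$-sparse set, $\F$ has norm at most $2\nu$. Spreadness gives $\|\F\|\le2(\eta\|\F\|+2\nu)$, and the claim follows.
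\end{proof}

\begin{proof}\textbf{of Theorem \ref{hard}.}
Let $W\in\R^{I\times(r+1)}$ be the given basis, let $a=v/\|v\|$, and let $S$ be its support. With probability $1-o(1)$, the size $k=|S|$ lies in $[\alpha I/4,\alpha I]$. Condition on such an $S$. Then
\[
WW^T=P+aa^T ,
\]
where $aa^T$ is $\alpha$-sparse and $P$ is a rank-$r$ projector.

\emph{Step 1: $P$ is almost uniformly distributed.} The range of $P$ is that of $F'=(\Id-aa^T)F$, where $F$ is an $I\times r$ standard Gaussian matrix. The matrices $F$ and $F'$ agree outside the rows in $S$, and those other rows are independent of the rest. As $a$ is uniform on the unit sphere of $\R^S$, both blocks $F_S$ and $F'_S$ have laws invariant under orthogonal maps on the left. Each block is therefore distributed as an independent Haar frame times the square root of its Gram matrix. These Gram matrices are Wishart, with $k$ and $k-1$ degrees of freedom respectively.

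In the Bartlett decomposition into independent variables, the two Wishart laws differ only in $r$ variables, which are $\chi^2_d$ and $\chi^2_{d-1}$ respectively for some $d>k-r$. The squared Hellinger distance of such a pair is
\[
1-\frac{\Gamma((2d-1)/4)}{\sqrt{\Gamma(d/2)\,\Gamma((d-1)/2)}}=O(1/d).
\]
Squared Hellinger distance is subadditive over products. Hence $P$ is within total variation distance $O(\sqrt{r/(k-r)})=o(1)$ of a uniform projector. In particular, its range is $(2\beta,\eta)$-spread with probability $1-o(1)$, by Lemma~\ref{spread}.

\emph{Step 2: estimating $P$.} In case (I), run the algorithm on $WW^T$. By Step 1, it returns $\widehat P$ with $\|\widehat P-P\|\le1/4$ with probability $1-o(1)$.

In case (II), put $s=\sqrt{\gamma/\gamma_0}\le1$, draw a standard Gaussian matrix $G'$ of order $r+1$, and form
\[
T_1=WW^T,\qquad T_2=s\,WG'W^T/\sqrt r .
\]
This tensor has the form (\ref{model}) with
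\[
\X=(P,\ PT_2P),\qquad\E=(aa^T,\ 0),\qquad\Z=(0,\ T_2-PT_2P).
\]
By rotation invariance, $\X$ has the core $(\Id,\ sG/\sqrt r)$ with $G$ standard Gaussian, and $\|\Z\|^2$ is distributed as $s^2\chi^2_{2r+1}/r$. So $\|\Z\|\le\nu:=2s$ with probability $1-o(1)$.

Multiplying one slice by $s$ leaves at least a fraction $s^2$ of the left side of (\ref{gapdef}), and does not increase the minimum on the right. By Theorem~\ref{gap}(II), $\X$ has gap $s^2\gamma_0=\gamma$ with probability $1-o(1)$. All hypotheses of Theorem~\ref{main} now hold. The algorithm has error at most $\frac18\sqrt{\gamma_0}\cdot2s/\sqrt\gamma=1/4$, and we take the first slice of its output as $\widehat P$.

\emph{Step 3: rounding.} Let $w$ be a leading unit left singular vector of $WW^T-\widehat P$. This matrix is within $1/4$ of $aa^T$, so $3/4\le|\ip aw|+1/4$. Following the rounding idea of \cite{QSW}, we minimize $\|x\|_1$ over the range of $W$ subject to $\ip xw=1$. We claim that $a/\ip aw$ is the unique solution of this linear program.

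It suffices to show that $\|h_S\|_1<\|h_{S^c}\|_1$ for every nonzero $h\perp w$ in the range of $W$. Write $h=u+ca$ with $u$ in the range of $P$. From $|\ip aw|\ge1/2$ we get $|c|\le\sqrt3\|u\|$. Hence $u\neq0$, $\|h\|\le2\|u\|$, and $\|h_S\|_1\le2\sqrt{\alpha I}\|u\|$.

Let $S'$ consist of $S$ and the positions of the $\lfloor\beta I\rfloor$ entries of $u_{S^c}$ of largest modulus. Outside $S'$, each entry of $u$ has modulus at most $\|u_{S^c}\|_1/(\beta I)$. By spreadness,
\[
\tfrac12\|u\|^2\le\|u_{S'^c}\|^2\le\|u_{S^c}\|_1^2/(\beta I).
\]
Since $h_{S^c}=u_{S^c}$ and $\alpha<\beta/8$, the claim follows. Normalizing the solution gives $\pm a$.
\end{proof}

\section{Proof of Proposition \ref{fail}}

\begin{proof}
Let $k=\lfloor\alpha I\rfloor$, and assume that $k\ge1$. Let $\E$ equal $1$ on a $k\times k$ block of the first slice and $0$ elsewhere. As $\X_{(3)}$ has full row rank, the function $\Y\mapsto\|\Y_{(3)}\|_*$ is differentiable at $\X$. Replacing $\E$ by $-\E$ if needed, we may assume that its derivative along $\E$ is nonpositive. For $\T=\X+\E$ and small $t>0$, moving from $\X$ to $\X+t\E$ changes the objective by at most
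\[
t(\lambda_1+\lambda_2)k-tk^2+o(t).
\]
Optimality of $\X$ forces $\lambda_1+\lambda_2\ge k$.

Next take $\T=\X$ and compare $\X$ with $0$. For $n=1,2$ we have $\|\X_{(n)}\|_*\ge\|\X\|^2/\|\X_{(n)}\|_{\op}\ge\sqrt r\|\X\|/b$. Hence
\[
(\lambda_1+\lambda_2)\sqrt r\,\|\X\|/b\le\|\X\|_1\le\sqrt2\,I\|\X\| .
\]
The two inequalities give the bound. Both competitors, $0$ and $\X+t\E$, have Tucker rank at most $(r+1,r+1,2)$, so they are also feasible for the PASD model.
\end{proof}

\end{document}
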